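# When one predictor is not enough: counting the regressions needed after a manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor trained on unmanipulated data with the right features remains optimal after a manipulation, provided no manipulated child of the target is an ancestor of an unmanipulated child. We remove this condition. Suppose manipulated and unmanipulated children alternate along a directed path for $a$ rounds and no more. We show that the optimal prediction is an alternating product of $2a+1$ ordinary predictions, and that no function of fewer predictions equals it. With $2a$ predictions, classification can be reduced to guessing when $2a+1$ give almost no error. We also characterize all collections of feature sets that suffice, allowing unobserved variables. In that setting a graphical test decides whether such a collection exists, but finding the smallest is NP-hard.

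**Keywords:** causal models, prediction, interventions, stable blanket

## 1. Introduction

Supervised learning offers many ways to estimate the conditional distribution of a target $T$ given a set of features. Such an estimate, which we call a *regression* for any type of target, needs no model of the features themselves. This is a considerable advantage when the features are numerous or complicated. If some features are manipulated after training, however, the regression may no longer describe the population in which it is used. We would like to adjust for the manipulation while still fitting nothing but regressions of $T$.

Tillman and Spirtes (2010, theorem 2) give a case where one regression is enough. If no manipulated child of $T$ is an ancestor of an unmanipulated child, the regression on the Markov blanket of the manipulated graph is invariant. Otherwise they apply a correction computed from the structural equations of a linear model. They observe that omitting the correction matters little in their simulations.

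Much later work also selects one invariant feature set (Rojas-Carulla et al., 2018; Magliacane et al., 2018). The *stable blanket* of Pfister et al. (2021) obtains invariance without the condition on ancestors by discarding the manipulated children and their descendants. Kühne et al. (2026) prove that it is optimal among predictors which ignore those variables and give conditions for its worst-case optimality. Xiang (2026) extends it to unobserved variables and cycles. The information in the discarded variables is lost, however. Graph surgery (Subbaswamy et al., 2019) retains it by using causal identification (Shpitser and Pearl, 2006), but the resulting formulas contain distributions of the features. Matching methods (Du and Xiang, 2022; Goddard and Xiang, 2026) use regressions of features on other features, fitted to data from the manipulated population.

In this paper we determine when the optimal prediction can be assembled from regressions of $T$ in the unmanipulated population, and how many are needed. When all variables are observed, the answer is exactly $2a+1$, where $a$ counts alternations between manipulated and unmanipulated children. The theorem of Tillman and Spirtes is the case $a=0$, and the stable blanket supplies the first of the $2a+1$ regressions. The formula itself is elementary. Most of the work lies in excluding every other choice of feature sets and every other rule for combining them.

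Section 2 fixes the terminology. Section 3 shows that products of powers are as strong as arbitrary combination rules, and derives the exact count. Section 4 studies the errors caused by using too few regressions and by estimating them. Section 5 treats unobserved variables, and section 6 concludes.

## 2. Formal preliminaries

Let $\mathcal G$ be a known directed acyclic graph with nodes $\mathcal V$. The observed nodes are a *target* $T$ and a set of *features* $\mathbf X$. Any other nodes are *unobserved*. We write $\mathbf{Pa}_V$ for the parents of $V$, and $\mathbf{An}(\mathbf A)$ for $\mathbf A$ together with its ancestors. Graphical terms refer to $\mathcal G$ unless stated otherwise.

A *model* gives each node a finite state space and a strictly positive conditional distribution $p_V=P(V|\mathbf{Pa}_V)$. The joint distribution is $P=\prod_V p_V$. A model is *faithful* if its only conditional independences are those implied by d-separation. For fixed state spaces with at least two values each, the parameters of unfaithful models have Lebesgue measure zero (Meek, 1995). They also form a closed set, since each conditional independence is a system of polynomial equations. The faithful models are therefore open and dense.

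A *manipulation* of $\mathbf Z\subseteq\mathbf X$ replaces each $p_Z$, for $Z\in\mathbf Z$, by a conditional distribution which depends at most on the parents of $Z$ in $\mathbf X$. It is *perfect* if the new distributions depend on no parents (Spirtes et al., 2000). We write $P_M$ for the resulting distribution and $\mathcal G_M$ for $\mathcal G$ without the edges into $\mathbf Z$. Our goal is $P_M(T|\mathbf x)$, which determines the Bayes optimal decision under any loss.

For $\mathbf S\subseteq\mathbf X$, the *prediction from* $\mathbf S$ at $\mathbf x$ is the probability vector $P(T|\mathbf x_{\mathbf S})$. Sets $\mathbf S_1,\dots,\mathbf S_m$ *suffice* if, for every choice of state spaces and manipulation of $\mathbf Z$, there is a function $F$ such that
$$P_M(T|\mathbf x)=F\big(\mathbf x,\,P(T|\mathbf x_{\mathbf S_1}),\dots,P(T|\mathbf x_{\mathbf S_m})\big)$$
for all models with those state spaces and all $\mathbf x$ with $P_M(\mathbf x)>0$. The function may depend on the graph and the manipulation, and need not be continuous. It may not depend on the unknown $P$. Let $m^*$ be the least number of sets that suffice, with $m^*=\infty$ if no collection does.

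We use the c-component factorization of Tian and Pearl (2002) in the following form. Given $\mathbf S$, let $\mathbf A=\mathbf{An}(\mathbf S\cup\{T\})$, and call the nodes of $\mathbf A\setminus(\mathbf S\cup\{T\})$ *summed*. In the subgraph on $\mathbf A$, keep only the edges directed out of summed nodes. For a connected component $\mathbf K$ of the result, with summed nodes $\mathbf H$, put
$$\phi_{\langle\mathbf K,\mathbf H\rangle}(t,\mathbf x)=\sum_{\mathbf h}\prod_{V\in\mathbf K}p_V .$$
Each summed variable occurs in the factors of only one component, so $P(t,\mathbf x_{\mathbf S})$ is the product of these terms.

We call $\langle\mathbf K,\mathbf H\rangle$ a *block* of $\mathbf S$ if $\mathbf K$ contains $T$ or a child of $T$. The terms for the other components do not involve $t$. Let $\mathcal B(\mathbf S)$ be the set of blocks of $\mathbf S$, and let $\mathcal B_M$ be the set of blocks of $\mathbf X$ computed in $\mathcal G_M$. Blocks in $\mathcal B_M$ contain no manipulated nodes, and the new factors for $\mathbf Z$ involve neither $t$ nor unobserved variables. Hence
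$$P(t|\mathbf x_{\mathbf S})\propto\prod_{\beta\in\mathcal B(\mathbf S)}\phi_\beta(t,\mathbf x),\qquad P_M(t|\mathbf x)\propto\prod_{\beta\in\mathcal B_M}\phi_\beta(t,\mathbf x). \tag{1}$$
Throughout, $\propto$ means proportional as a function of $t$.

Let $\mathcal B$ be the union of $\mathcal B_M$ and all the $\mathcal B(\mathbf S)$. For every $\langle\mathbf K,\mathbf H\rangle\in\mathcal B$, each node of $\mathbf H$ has a child in $\mathbf K$, and the edges from $\mathbf H$ into $\mathbf K$ connect $\mathbf K$. We write $b_{\mathbf S},b_M\in\mathbb R^{\mathcal B}$ for the indicator vectors of $\mathcal B(\mathbf S)$ and $\mathcal B_M$.

## 3. Combining predictions under manipulations

Consider the graph with edges $T\to Z$, $T\to U$ and $Z\to U$, where $Z$ is manipulated. The condition of Tillman and Spirtes fails, and the stable blanket is empty. Nevertheless, Bayes' rule gives
$$P_M(t|z,u)\propto P(t)P(u|z,t)\propto\frac{P(t)\,P(t|z,u)}{P(t|z)},$$
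so three regressions suffice. To see whether two could suffice, we must rule out relations between predictions that are not visible in (1). The following lemma does so by showing that the blocks can be varied independently. It allows unobserved variables, as does theorem 2.

**Lemma 1** *There are state spaces with $T$ binary and a value $\mathbf x^*$ such that, as the model ranges over the faithful models, the vector $\psi$ with entries*
$$\psi_\beta=\log\frac{\phi_\beta(1,\mathbf x^*)}{\phi_\beta(0,\mathbf x^*)}$$
*covers a nonempty open subset of $\mathbb R^{\mathcal B}$.*

**Proof** We first take all variables to be binary, with parameters $\theta_{V,\pi}=P(V=1|\mathbf{Pa}_V=\pi)$, and set every feature to 1. Fix $\beta=\langle\mathbf K,\mathbf H\rangle$ and $t$. Then $\phi=\phi_\beta(t,\mathbf 1)$ is a polynomial in the groups of parameters $\theta_V$, $V\in\mathbf K$, with degree at most one in each group.

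We claim that $\phi$ is irreducible. If $|\mathbf K|=1$, it has the form $\theta_{V,\pi}$ or $1-\theta_{V,\pi}$. Otherwise, consider any edge $U\to W$ with $U\in\mathbf H$ and $W\in\mathbf K$. Extend it, if necessary, to a directed path in $\mathbf K$ which stops at its first node outside $\mathbf H$. Specialize the parameters so that $U$ equals 1 with probability $\alpha$ and $W$ equals 1 with probability $\gamma_u$ when $U=u$. Let later nodes on the path copy their predecessors, and let all other nodes be fair coins. Then $\phi$ becomes a positive multiple of $y$ or $1-y$, where
$$y=\alpha\gamma_1+(1-\alpha)\gamma_0 .$$
Neither is a function of $\alpha$ times a function of $(\gamma_0,\gamma_1)$. In any factorization of $\phi$ into two polynomials, each group occurs in at most one factor, because degrees add. The specialization shows that $\theta_U$ and $\theta_W$ both occur, and in the same factor. Such edges connect $\mathbf K$, so the other factor is constant. This proves the claim.

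The parameters occurring in $\phi$ determine $\beta$. Indeed, $\mathbf K$ consists of the nodes whose parameters occur. A node $U\in\mathbf K$ is in $\mathbf H$ exactly when it has a child $W$ for which parameters $\theta_{W,\pi}$ occur with both values of $\pi_U$. If $T\notin\mathbf K$, the parameters also determine $t$, since $\mathbf K$ then contains a child of $T$.

Let $f_\beta=\phi_\beta(1,\mathbf 1)$. Let $g_\beta$ be the sum defining $\phi_\beta(0,\mathbf 1)$, with the factor $p_T$ deleted if it is present. Both are positive on the open cube of parameters. We show that
$$\sum_\beta c_\beta\log(f_\beta/g_\beta)\ \text{ is constant on the cube only if } c=0. \tag{2}$$
Suppose $h_1,\dots,h_k$ are pairwise nonproportional irreducible polynomials and $\sum_i e_i\log|h_i|$ is constant on an open set. Differentiating in a variable of $h_i$ and clearing denominators shows that $h_i$ divides $e_i(\partial h_i)\prod_{l\ne i}h_l$. Hence $e_i=0$. Apply this to the irreducible factors of the polynomials in (2). If $\beta$ contains $T$, then $f_\beta$ divides no other $f_{\beta'}$. It divides no $g_{\beta'}$ either, because it involves $\theta_T$. So $c_\beta=0$ for these blocks. For the remaining blocks, the $f_\beta$ and $g_\beta$ are pairwise nonproportional and irreducible, so their coefficients also vanish.

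By (2), no nonzero $c$ satisfies $\sum_\beta c_\beta\nabla\log(f_\beta/g_\beta)=0$ everywhere on the cube. Since $\mathbb R^{\mathcal B}$ is finite dimensional, finitely many points $\theta^1,\dots,\theta^N$ already exclude every nonzero $c$. Thus the matrix $J$ whose row $\beta$ lists the gradients of $\log(f_\beta/g_\beta)$ at these points has full row rank.

Now keep $T$ binary and give every other node the state space $\{0,1\}^N$. Given its parents, such a node has independent coordinates. Coordinate $j$ is generated according to $\theta^j$ from coordinate $j$ of the parents, using $T$ itself when $T$ is a parent. For $0<\delta<1$, set
$$P(T=1|\pi)=\delta\prod_{j=1}^N\theta^j_{T,\pi^j},$$
where $\pi^j$ lists coordinate $j$ of the parents of $T$. Let every coordinate of $\mathbf x^*$ be 1.

Then $\phi_\beta(1,\mathbf x^*)$ equals $\prod_jf_\beta(\theta^j)$, multiplied by $\delta$ if $\beta$ contains $T$. Also, $\phi_\beta(0,\mathbf x^*)$ is a polynomial in $\delta,\theta^1,\dots,\theta^N$ which equals $\prod_jg_\beta(\theta^j)>0$ at $\delta=0$. The Jacobian of $\psi$ with respect to $(\theta^1,\dots,\theta^N)$ therefore tends to $J$ as $\delta\to0$, and has full row rank for some $\delta>0$.

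By the chain rule, the Jacobian of $\psi$ with respect to all free parameters for these state spaces has full row rank at this model. This remains true on a neighborhood, which contains a nonempty open set of faithful models. The image of that set is open by the submersion theorem. ■

We can now describe every collection of feature sets that suffices.

**Theorem 2** *The sets $\mathbf S_1,\dots,\mathbf S_m$ suffice if and only if $b_M=\sum_ic_ib_{\mathbf S_i}$ for some real $c_1,\dots,c_m$. In that case*
$$P_M(t|\mathbf x)\propto\prod_{i=1}^mP(t|\mathbf x_{\mathbf S_i})^{c_i}. \tag{3}$$
*Otherwise, two faithful models with binary $T$ give the same $m$ predictions at some $\mathbf x^*$, but different values of $P_M(T|\mathbf x^*)$ under the same perfect manipulation.*

**Proof** If the coefficients exist, (3) follows from (1). If not, some $y\in\mathbb R^{\mathcal B}$ is orthogonal to every $b_{\mathbf S_i}$ but not to $b_M$. Take the state spaces and $\mathbf x^*$ of lemma 1, and manipulate $\mathbf Z$ to $\mathbf x^*_{\mathbf Z}$. By (1), the log odds of $P(T|\mathbf x^*_{\mathbf S_i})$ are $b_{\mathbf S_i}\cdot\psi$, and those of $P_M(T|\mathbf x^*)$ are $b_M\cdot\psi$. Choose $\psi^0$ in the open set given by the lemma. For small $\epsilon>0$, both $\psi^0$ and $\psi^0+\epsilon y$ come from faithful models, and these models have the required properties. ■

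Products and ratios are familiar tools. Clark et al. (2019) use a product of classifiers to remove a known bias, and Bravo-Hermsdorff et al. (2023) solve linear systems for exponents which combine joint densities from several regimes. Theorem 2 shows that in our problem no other rule can succeed where these fail. Since $\psi^0$ does not depend on the sets, it also does not help to choose each set after seeing $\mathbf x$ and the earlier predictions.

When all variables are observed, the smallest collection can be read from the graph. An *alternating chain* is a sequence $C_1,\dots,C_k$ of distinct children of $T$, each an ancestor of the next, such that $C_i\in\mathbf Z$ exactly when $i$ is odd. The *level* $\lambda(C)$ of a child $C$ is the greatest length of an alternating chain ending at $C$, or 0 if there is none. Let $2a$ be the greatest even length of an alternating chain, with $a=0$ if there is none. Define
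$$\mathbf M_j=\Big(\mathbf{Pa}_T\cup\bigcup_{C:\ \lambda(C)\le j}\big(\{C\}\cup\mathbf{Pa}_C\big)\Big)\setminus\{T\},$$
where $C$ ranges over the children of $T$. The following is our main result.

**Theorem 3** *If all variables are observed, then*
$$P_M(t|\mathbf x)\propto\frac{P(t|\mathbf x_{\mathbf M_0})\,P(t|\mathbf x_{\mathbf M_2})\cdots P(t|\mathbf x_{\mathbf M_{2a}})}{P(t|\mathbf x_{\mathbf M_1})\,P(t|\mathbf x_{\mathbf M_3})\cdots P(t|\mathbf x_{\mathbf M_{2a-1}})}, \tag{4}$$
*and $m^*=2a+1$. Fewer sets do not suffice even for faithful models, a binary target and perfect manipulations.*

**Proof** Manipulated children have odd levels, and unmanipulated children have even levels at most $2a$. If a child $C$ is an ancestor of another child $C'$, then $\lambda(C)\le\lambda(C')$. This is immediate if $\lambda(C)=0$. Otherwise take a longest chain ending at $C$. Append $C'$ if exactly one of $C,C'$ is manipulated, and replace $C$ by $C'$ if not.

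Let $\mathbf A_j$ consist of $T$, its children of level at most $j$, and all their ancestors. By the preceding paragraph, $\mathbf A_j$ contains no other children of $T$. Its marginal distribution is $\prod_{V\in\mathbf A_j}p_V$, so
$$P(t|\mathbf x_{\mathbf A_j\setminus\{T\}})\propto p_T\prod_{\lambda(C)\le j}p_C .$$
The right side depends on $\mathbf x$ only through $\mathbf M_j\subseteq\mathbf A_j$, so this conditional equals $P(t|\mathbf x_{\mathbf M_j})$. On the right of (4), $p_T$ therefore has exponent 1 and $p_C$ has exponent $\sum_{j=\lambda(C)}^{2a}(-1)^j$. The latter is 1 for an unmanipulated child and 0 for a manipulated child. What remains is $p_T\prod_{C\notin\mathbf Z}p_C\propto P_M(t|\mathbf x)$, which proves (4).

For the lower bound, fix an alternating chain $C_1,\dots,C_{2a}$ and put $C_0=T$. Let $\Lambda:\mathbb R^{\mathcal B}\to\mathbb R^{2a+1}$ be the linear map sending the unit vector of $\langle\mathbf K,\mathbf H\rangle$ to the indicator of $\{i:C_i\in\mathbf K\}$. Let $u_j$ be the indicator of $\{0,\dots,j\}$.

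The node $C_i$ lies in exactly one block of $\mathbf S$ if $C_i\in\mathbf{An}(\mathbf S\cup\{T\})$, and in none otherwise. Each $C_i$ is an ancestor of the next, so $\Lambda b_{\mathbf S}$ is one of $u_0,\dots,u_{2a}$. On the other hand,
$$\Lambda b_M=(1,0,1,\dots,0,1)=\sum_{j=0}^{2a}(-1)^ju_j .$$
The $u_j$ form a basis, and every coefficient is nonzero. Hence $b_M$ is not in the span of fewer than $2a+1$ vectors $b_{\mathbf S}$, and theorem 2 applies. ■

The hypothesis of Tillman and Spirtes says precisely that $a=0$. Then $\mathbf M_0$ is the Markov blanket in $\mathcal G_M$, and (4) gives their conclusion. If the hypothesis fails, even two regressions are not enough. For every $a$, the set $\mathbf M_0$ is the stable blanket, and the other terms of (4) restore the information it discards.

The count depends only on alternations. For example, three regressions handle any number of children as long as no unmanipulated child is an ancestor of a manipulated one. Combinatorially, (4) is the classical Hausdorff decomposition of a set into differences of nested closed sets, applied to the unmanipulated children under the ancestor order.

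The proof of (4) applies unchanged to strictly positive densities. In a linear Gaussian model, if the regression on $\mathbf M_j$ has mean $\mu_j(\mathbf x)$ and residual variance $\sigma_j^2$, it gives
$$E_M[T|\mathbf x]=\frac{\sum_{j=0}^{2a}(-1)^j\mu_j(\mathbf x)/\sigma_j^2}{\sum_{j=0}^{2a}(-1)^j/\sigma_j^2}.$$
Thus the linear correction can be computed without fitting an equation for any feature.

## 4. Errors from omitted and estimated regressions

Theorem 3 concerns exact recovery. One might hope that $2a$ regressions come close, especially if they can be evaluated at points other than $\mathbf x$. The next theorem shows that there is no such guarantee on any graph with $a\ge1$. Its examples use deterministic copying and imperfect manipulations.

**Theorem 4** *Suppose all variables are observed and $a\ge1$. Let $\mathcal S$ be a collection of at most $2a$ feature sets, and let $\epsilon>0$. There are finitely many discrete Bayesian networks on $\mathcal G$ with binary $T$, and one manipulation of $\mathbf Z$, such that:*

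*(i) the networks have the same support and the same regression function $P(T|\mathbf S)$ for every $\mathbf S\in\mathcal S$;*

*(ii) in each network, $P_M$ stays within this support, and the classifier given by (4) has error at most $\epsilon$ under $P_M$;*

*(iii) every classifier based on $\mathbf x$ and the functions in (i), even a randomized one, has error at least $1/2-\epsilon$ under $P_M$ in one of the networks.*

**Proof** Fix an alternating chain $C_1,\dots,C_{2a}$ and a directed path from $C_1$ to $C_{2a}$ through it. The *depth* of a node on the path is the largest $i$ such that $C_i$ is at or before it. Other features have depth 0. The depth of a set is the largest depth of its members, or 0 if it is empty. Some $j\in\{0,\dots,2a\}$ is not the depth of any set in $\mathcal S$.

Any strictly positive distribution of discrete variables $(T,Y_1,\dots,Y_{2a})$ defines a network as follows. A node of depth $i\ge1$ takes the value $(Y_1,\dots,Y_i)$. The node $C_i$ copies $Y_1,\dots,Y_{i-1}$ from its predecessor on the path, and draws $Y_i$ conditionally on these and $T$. Other nodes on the path copy their predecessors, and the remaining features are constant. A set of depth $i$ then has regression $P(T|Y_1,\dots,Y_i)$.

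The manipulation makes $C_i$ set $Y_i=1$ for odd $i$ and retains all copying. The other manipulated nodes keep their distributions, which already ignore $T$. In our examples, 1 is a possible value of every $Y_i$. Positivity then keeps $P_M$ within the support of $P$. On that support every $p_C$ is positive for both values of $T$, so the proof of (4) remains valid.

We let $Y_i=1$ for $i\notin\{j,j+1\}$ and index the networks by a parameter $s$. For (i), it is enough that $P(T)$ does not depend on $s$ when $j>0$, and that $P(T|Y_j,Y_{j+1})$ does not depend on $s$ when $j<2a$. Here $Y_0$ is omitted when $j=0$. Fix a small $\eta>0$.

Case 1: $j$ is even. Let $s\in\{0,1\}$, let $\xi,\xi'$ be independent noise bits equal to 1 with probability $\eta$, and write $\oplus$ for addition modulo 2. If $j>0$, take $T$ uniform and set
$$Y_{j+1}=T\oplus\xi,\qquad Y_j=Y_{j+1}\oplus s\oplus\xi',$$
discarding $Y_{j+1}$ if $j=2a$. If $j=0$, set $Y_1=s\oplus\xi'$ and $T=Y_1\oplus\xi$. For $j<2a$, the conditional probability that $T=Y_{j+1}$ given $Y_j,Y_{j+1}$ is $1-\eta$. Thus (i) holds.

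The manipulation preserves the distribution of $(T,Y_j)$ and leaves all other $Y_i$ constant. Predicting $Y_j\oplus s$, or $s$ when $j=0$, has error at most $2\eta$. The Bayes classifier given by (4) does at least as well. If $s$ is drawn uniformly, however, $T$ is uniform and independent of the manipulated data. So every classifier which does not depend on $s$ has average error $1/2$.

Case 2: $j$ is odd. Let $s\in\{1,\dots,n\}$. Take independent variables $T$, $I$ and $D$, where $T$ is a uniform bit, $I$ is a bit with odds $P(I=1)/P(I=0)=\kappa^{2s}$, and $D$ is an integer with probabilities proportional to $\kappa^{-d^2}$. Choose $\kappa>1$ so large that $P(D\ne0)\le\eta$. Put
$$Y_j=T\oplus I\oplus1,\qquad Y_{j+1}=s+I+D .$$
Then $Y_j$ is independent of $(I,D)$. Given $Y_j$ and $Y_{j+1}=y$, the odds of $I=1$ are
$$\kappa^{2s}\,\kappa^{-(y-s-1)^2+(y-s)^2}=\kappa^{2y-1}.$$
These do not depend on $s$, and $I=1$ exactly when $T=Y_j$. Thus (i) holds.

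After the manipulation, $Y_j=1$ and $Y_{j+1}=s+T+D$, so the Bayes error is at most $\eta$. Suppose a classifier predicts 1 with probability $q(y)$ when $Y_{j+1}=y$. Its error in network $s$ is at least $(1-\eta)\big(q(s)+1-q(s+1)\big)/2$. The sum over $s$ telescopes, so the average error is at least $(1-\eta)(n-1)/(2n)$.

Taking $\eta$ small and $n$ large proves (ii) and (iii) in both cases. ■

In particular, the stable blanket and the uncorrected Markov blanket of $\mathcal G_M$ can both be useless when the corrected prediction is nearly perfect.

Against this gain we must set the error from estimating several regressions. Write $r_i=P(T|\mathbf x_{\mathbf S_i})$, and let $\hat r_i$ be an estimate using the same features. Its excess log loss in the unmanipulated population is $\epsilon_i=E_P\,\mathrm{KL}(r_i\|\hat r_i)$.

**Theorem 5** *Suppose (3) holds, all entries of $r_i$ and $\hat r_i$ are at least $\gamma>0$, and $P_M(\mathbf x_{\mathbf S_i})\le\rho P(\mathbf x_{\mathbf S_i})$ for all $i$ and $\mathbf x$. Then the distribution $\hat r\propto\prod_i\hat r_i^{\,c_i}$ satisfies*
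$$E_{P_M}\,\mathrm{KL}\big(P_M(T|\mathbf X)\,\|\,\hat r\big)\le\frac{\rho}{4\gamma^2}\Big(\sum_i|c_i|\sqrt{\epsilon_i}\Big)^2 .$$

**Proof** Fix $\mathbf x$ and put $d(t)=\sum_ic_i\log(\hat r_i(t)/r_i(t))$. The divergence at $\mathbf x$ equals $\log E\,e^{d(T)}-E\,d(T)$, with expectations under $P_M(T|\mathbf x)$. By Hoeffding's lemma, this is at most $(\max d-\min d)^2/8$. The logarithm is $1/\gamma$-Lipschitz on $[\gamma,1]$, so Pinsker's inequality gives
$$\max d-\min d\le\frac1\gamma\sum_i|c_i|\,\|\hat r_i-r_i\|_1\le\frac1\gamma\sum_i|c_i|\sqrt{2\,\mathrm{KL}(r_i\|\hat r_i)} .$$
The result follows from Minkowski's inequality in $L^2(P_M)$ and the bound $E_{P_M}\mathrm{KL}(r_i\|\hat r_i)\le\rho\epsilon_i$. ■

For (4), the bound is at most $\rho(2a+1)^2\max_i\epsilon_i/(4\gamma^2)$. Under these overlap conditions, the corrected prediction inherits the convergence rate of whatever method is used for the regressions. No parametric form for the features is needed.

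## 5. Unobserved variables

With unobserved variables, regressions may fail to determine the optimal prediction even when the joint distribution of the observed variables does. Take $Z\to W\to T$ with an unobserved common parent of $Z$ and $T$, and manipulate $Z$. The front-door formula identifies $P_M(t|z,w)$ as $\sum_{z'}P(t|z',w)P(z')$, but the next theorem shows that $m^*=\infty$.

Let $\mathbf K^*$ and $\mathbf H^*$ be the unions of the sets $\mathbf K$ and $\mathbf H$ over $\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$.

**Theorem 6** *(i) $m^*=1$ if and only if every child of a node in $\mathbf H^*\cup\{T\}$ which lies in $\mathbf{An}(\mathbf K^*)$ lies in $\mathbf K^*$.*

*(ii) $m^*<\infty$ if and only if, for each $\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$, every child of a node in $\mathbf H$ which lies in $\mathbf{An}(\mathbf K)$ lies in $\mathbf K$. In that case $m^*\le2|\mathbf X|+1$.*

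**Proof** For $\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$, the set $\mathbf H$ consists of the unobserved nodes of $\mathbf K$. It includes all unobserved parents of nodes in $\mathbf K$, and each of its nodes is an ancestor of an observed node of $\mathbf K$.

(i) By theorem 2, a single set $\mathbf S$ suffices exactly when $\mathcal B(\mathbf S)=\mathcal B_M$. In that case $\mathbf{An}(\mathbf K^*)\subseteq\mathbf{An}(\mathbf S\cup\{T\})$. Any child of $\mathbf H^*\cup\{T\}$ in this set belongs to a block of $\mathbf S$, and hence to $\mathbf K^*$.

Conversely, assume the condition and take $\mathbf S=\mathbf X\cap\mathbf{An}(\mathbf K^*)$. Then $\mathbf{An}(\mathbf S\cup\{T\})=\mathbf{An}(\mathbf K^*)$, and the summed nodes are its unobserved nodes. Let $\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$. A child of $\mathbf H$ in $\mathbf{An}(\mathbf K^*)$ lies in $\mathbf K^*$, so it is unmanipulated. The edge into it therefore survives in $\mathcal G_M$, and it lies in $\mathbf K$. Hence $\langle\mathbf K,\mathbf H\rangle$ is a block of $\mathbf S$. By the condition, no component outside $\mathbf K^*$ contains $T$ or a child of $T$. So $\mathcal B(\mathbf S)=\mathcal B_M$.

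(ii) If $m^*<\infty$, theorem 2 shows that each $\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$ is a block of some $\mathbf S$. Then $\mathbf K$ contains every child of $\mathbf H$ in $\mathbf{An}(\mathbf S\cup\{T\})\supseteq\mathbf{An}(\mathbf K)$.

Conversely, assume the condition and fix $\beta=\langle\mathbf K,\mathbf H\rangle\in\mathcal B_M$. List the observed nodes of $\mathbf{An}(\mathbf K)$ in a topological order of $\mathcal G$ as $W_1,\dots,W_k$. One of them is $T$. We use the formula of Tian and Pearl (2002),
$$\phi_\beta=\prod_{i:\ W_i\in\mathbf K}P(w_i|w_1,\dots,w_{i-1}). \tag{5}$$
To check it here, let $\mathbf A_i=\mathbf{An}(\{W_1,\dots,W_i\})$. No edge out of an unobserved node joins $\mathbf K$ and $\mathbf{An}(\mathbf K)\setminus\mathbf K$. So $P(w_1,\dots,w_i)=f_ig_i$, where $f_i$ is $\prod_{V\in\mathbf A_i\cap\mathbf K}p_V$ summed over its unobserved variables, and $g_i$ is the corresponding term for $\mathbf A_i\setminus\mathbf K$. Every node of $\mathbf A_i\setminus\mathbf A_{i-1}$ reaches $W_i$ by a directed path on which only $W_i$ is observed. It therefore lies in $\mathbf K$ exactly when $W_i$ does. Thus $g_i=g_{i-1}$ if $W_i\in\mathbf K$, and $f_i=f_{i-1}$ otherwise. The product in (5) telescopes to $f_k=\phi_\beta$.

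A factor of (5) is constant in $t$ if $W_i$ precedes $T$, and is a prediction if $W_i=T$. If $W_i$ follows $T$, Bayes' rule makes it proportional to a ratio of two predictions. The blocks in $\mathcal B_M$ are disjoint, so (1) gives $m^*\le2|\mathbf X|+1$. ■

Both conditions can be checked in polynomial time. When all variables are observed, (i) is the condition of Tillman and Spirtes and (ii) always holds. The exact count, however, has no equally simple extension unless P = NP.

**Theorem 7** *For every undirected graph $\Gamma$ with $n$ vertices and chromatic number $\chi\ge2$, there is a prediction problem with $3n+1$ nodes, constructible in polynomial time, for which $m^*=\chi+1$. Deciding whether $m^*\le4$ is NP-complete.*

**Proof** For each vertex $i$, introduce features $U_i,Z_i$ and an unobserved node $L_i$. Give $U_i$ the parents $T,Z_i,L_i$, and add $L_i\to Z_k$ for every neighbor $k$ of $i$. Manipulate all the $Z_i$. Then $\mathcal B_M$ consists of $\beta_T=\langle\{T\},\emptyset\rangle$ and the blocks $\beta_i=\langle\{U_i,L_i\},\{L_i\}\rangle$. Every feature set has $\beta_T$ as a block.

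Let $I(\mathbf S)=\{i:\beta_i\in\mathcal B(\mathbf S)\}$. If adjacent vertices $i,k$ belonged to $I(\mathbf S)$, then $Z_k$ would be an ancestor of $U_k\in\mathbf S$ and a child of the summed node $L_i$. It would then lie in $\beta_i$, which it does not. So $I(\mathbf S)$ is independent in $\Gamma$. Conversely, if $I$ is independent, the blocks of $\{U_i,Z_i:i\in I\}$ are exactly $\beta_T$ and the $\beta_i$ with $i\in I$.

Take these feature sets for the $\chi$ classes of a coloring, each with coefficient 1, and take the empty set with coefficient $1-\chi$. This represents $b_M$, so $m^*\le\chi+1$.

In any representation $b_M=\sum_{l=1}^mc_lb_{\mathbf S_l}$, the sets $I(\mathbf S_l)$ cover the vertices, so $m\ge\chi$. If $m=\chi$, each contains a vertex covered by no other, since otherwise fewer colors would do. Then every $c_l=1$, and the coordinate $\beta_T$ gives $\chi=1$, a contradiction. Thus $m^*=\chi+1$.

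Deciding 3-colorability is NP-complete (Garey et al., 1976), which gives hardness. Membership in NP follows from theorem 2, since the blocks of four given sets can be computed, and the linear system solved, in polynomial time. ■

For every $\epsilon>0$, approximating the chromatic number within $n^{1-\epsilon}$ is NP-hard (Zuckerman, 2007). The construction has linear size, so approximating a finite $m^*$ within $|\mathcal V|^{1-\epsilon}$ is NP-hard as well.

## 6. Conclusions

When all variables are observed, a manipulation of the features can always be corrected using only regressions of the target. The correction takes exactly $2a+1$ regressions, and any probabilistic prediction method can supply them. Invariance of a Markov blanket is the first case of this count. Using fewer regressions may be harmless in a particular model, but theorem 4 shows that it can also remove all predictive ability. With unobserved variables, a linear criterion still describes all collections that suffice, although the smallest is hard to find.

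Several limits remain. We assumed that the graph and the manipulated set are known, and that manipulations remove direct dependence on the target and on unobserved variables. The lower bounds range over all state spaces, so fewer regressions may suffice in a restricted parametric family. Apart from theorem 4, they concern rules which combine predictions at the test point. We have not characterized what entire regression functions determine when variables are unobserved, and we have not measured the tradeoff in section 4 on real data.
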